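# Self-correction of the partial vine copula: Exchangeability and the simplifying assumption in higher trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** The partial vine copula (PVC) is the target of stepwise estimators of simplified vine copulas. If the simplifying assumption fails in one tree, all later trees are built from wrong conditional distribution functions. We ask whether the later trees can repair this error, and show that in a C-vine they do so for every exchangeable copula with a positive density. The expected Kolmogorov distance between the conditional distribution functions of the PVC and the true ones, averaged over a long run of trees, tends to zero uniformly in the copula and the dimension. Under a bound on mutual information, the sixth powers of the errors are summable. For an infinite exchangeable sequence the PVC then converges to the de Finetti measure. The repair is the work of the spurious dependence in higher-order partial copulas, and it can fail if ordinary partial copulas are used. It also depends on the vine: we construct exchangeable one-factor copulas for which the error of the D-vine exceeds an absolute constant in all sufficiently high trees.

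## 1. Introduction

A simplified vine copula (SVC) builds a $d$-dimensional distribution from $d(d-1)/2$ bivariate copulas arranged in a sequence of trees [1, 3, 11]. Each tree passes conditional distribution functions to the next one. These functions are correct under the simplifying assumption, which requires that the conditional copulas of the vine do not vary with their conditioning variables [9]. The assumption is restrictive even for exchangeable models. Among Archimedean copulas, for instance, only the Clayton family satisfies it [18].

Spanhel and Kurz [17] introduced the partial vine copula (PVC) to describe what stepwise procedures estimate when the assumption fails. It can be estimated non-parametrically at bivariate rates [15], and it underlies tests of the assumption [12]. The known results on its accuracy are mostly negative. It need not minimize the Kullback–Leibler divergence (KLD) among SVCs [17], and it can be far from the true copula in every dimension [13]. From the third tree on, it can also assign dependent pair-copulas to conditionally independent variables. Spanhel and Kurz observe in an example that this spurious dependence lowers the KLD, and Nagler [14] likewise interprets it as a correction for what earlier trees have missed.

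We ask how far this correction goes. Can the higher trees of the PVC *remove* the errors of the lower trees? We are not aware of earlier work on this question.

For exchangeable copulas and the C-vine the answer is yes, with no smoothness, tail or moment condition (Theorem 1). A bound on mutual information gives an explicit estimate that does not depend on the dimension and extends to several exchangeable groups (Theorem 2). The conclusion fails if higher-order partial copulas are replaced by ordinary ones (Proposition 1). It also fails if the C-vine is replaced by the D-vine, or the Kolmogorov distance by total variation (Theorem 3). Thus the vine structure can be decisive even when all variables play the same role.

The closest positive results come from Bayesian prediction. Hahn, Martin and Walker [8] update a predictive distribution with bivariate copulas that depend only on the sample size; see also [5, 7]. In vine terminology, such an update is exact for a Bayesian model precisely when the simplifying assumption holds. Their consistency theorem concerns a particular sequence of mixtures of a Gaussian and the independence copula, under conditions on the weights and the tails. Our results attach a canonical sequence of copulas to *every* exchangeable model with positive densities. The resulting recursion approaches the exact predictive distribution, on average over the sample size, uniformly in the model.

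Some ideas in the proofs are borrowed. Theorem 2 combines a telescoping KLD with a positivity property, as does the analysis in [8]. It resembles the correlation rounding lemma [16], which concerns exact conditioning. Theorem 1 uses an average of entropies over scales, in the spirit of [10], and Theorem 3 uses a two-scale limit of the kind familiar from homogenization [2].

Section 2 recalls the PVC and defines its errors. Section 3 shows that these errors are visible in the pair-copulas of exchangeable variables. Section 4 contains the positive results, Section 5 the counterexamples, and Section 6 concludes. The proofs are in the appendix.

Throughout, $\mathcal C_d$ is the set of $d$-dimensional copulas with an a.e. positive density, and $U_{1:d}=(U_1,\dots,U_d)$ has cdf $C\in\mathcal C_d$. We write $\|\cdot\|$ for the supremum norm on $[0,1]$, $C^\perp$ for the independence copula, and $I(\cdot\,;\cdot)$ for mutual information. For a bivariate copula $A$, $I(A)$ is the mutual information of its coordinates. Table 1 collects the remaining notation.

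**Table 1.** Notation.

| Notation | Explanation |
|---|---|
| $P_{a\mid S}$ | conditional cdf of $U_a$ given $U_S$ according to the PVC |
| $V_{a\mid S}$ | $P_{a\mid S}(U_a)$, partial probability integral transform (PPIT) |
| $P_n,\ p_n$ | $P_{n+1\mid 1:n}$ and its density |
| $F_n,\ f_n$ | true conditional cdf of $U_{n+1}$ given $U_{1:n}$ and its density |
| $\varepsilon_n$ | expected Kolmogorov distance between $P_n$ and $F_n$ |
| $\varphi(A)$ | $6\int_0^1(A(u,u)-u^2)\,du$, Spearman's footrule |

## 2. The partial vine copula and its conditional distribution functions

An edge of a vine is written $(a,b;S)$, where $S$ is the conditioning set.

**Definition 1 (C-vine and D-vine – Bedford and Cooke [3]).** Tree $j$ of the C-vine has the edges $(a,j;1:j-1)$, $a>j$. The variable $U_j$ is its root. Tree $j$ of the D-vine has the edges $(i,i+j;i+1:i+j-1)$, $1\le i\le d-j$.

**Definition 2 (Partial vine copula – Spanhel and Kurz [17]).** Set $P_{a|\emptyset}=\mathrm{id}$ and $V_{a|S}=P_{a|S}(U_a)$. Proceeding tree by tree, assign to the edge $(a,b;S)$ the cdf $C^{\mathrm{PVC}}_{ab;S}$ of $(V_{a|S},V_{b|S})$, and put
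$$P_{a|S\cup\{b\}}(x)=\int_0^{P_{a|S}(x)}c^{\mathrm{PVC}}_{ab;S}(s,V_{b|S})\,ds, \tag{1}$$
and likewise with $a$ and $b$ interchanged. The copulas $C^{\mathrm{PVC}}_{ab;S}$ are the (higher-order) partial copulas. The SVC which they define is the PVC of $C$.

By induction, $P_{a|S}$ is determined by $U_S$ and is a.s. a cdf with an a.e. positive density. Moreover, $V_{a|S\cup\{b\}}$ is uniform and independent of $V_{b|S}$. For both vines, the density of the PVC at $U_{1:d}$ is $\prod_{n=1}^{d-1}p_n(U_{n+1})$, whereas the true density is $\prod_{n=1}^{d-1}f_n(U_{n+1})$.

**Definition 3 (Error of order $n$).** For $0\le n\le d-1$, let $\varepsilon_n=\mathbb E\|P_n-F_n\|$.

We always have $\varepsilon_0=\varepsilon_1=0$, and all errors vanish if and only if the simplifying assumption holds. The quantity $\varepsilon_n$ bounds the mean error in the conditional coverage of all conditional quantiles computed from the PVC.

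## 3. Higher-order partial copulas of exchangeable variables

A tree can correct only those errors that leave a trace in its pair-copulas. In general there need not be any trace.

**Example 1.** Let $U_{1:d}$ consist of independent triples, each with the FGM density $1+\prod_{i=1}^3(1-2u_i)$. The variables are pairwise independent, so the PVC is $C^\perp$. Hence $\varepsilon_n=1/16$ for every third $n$.

The situation changes if two variables that have not yet been used as roots suffer from the same error.

**Definition 4 (Twins and groups).** Two indices are twins if interchanging the corresponding variables leaves the distribution of $U_{1:d}$ unchanged. The equivalence classes of this relation are called groups.

Thus $C$ is exchangeable if and only if there is a single group.

**Lemma 1 (Spearman's footrule bounds the error).** *Consider the C-vine. Suppose that the group of $n+1$ has $m\ge2$ members in $\{n+1,\dots,d\}$. Let $a>n+1$ be one of them and $A=C^{\mathrm{PVC}}_{a,n+1;1:n}$. Then*
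$$\frac{\varepsilon_n^3}{3}\le\mathbb E\big[P_n(U_{n+1})-F_n(U_{n+1})\big]^2\le\frac16\Big[\frac1m+\Big(1-\frac1m\Big)\varphi(A)\Big].$$

The left-hand side involves an unknown function of $n+1$ variables. The right-hand side involves only a rank correlation of one pair-copula of the PVC. If many twins remain, a substantial error therefore forces dependence into the next tree. It remains to show that such dependence cannot persist.

## 4. Self-correction in the C-vine

Our main result places no condition on the exchangeable copula beyond $C\in\mathcal C_d$.

**Theorem 1 (Distribution-free self-correction).** *For every $\gamma>0$ there is a constant $B(\gamma)$ with the following property. For every $d$, every exchangeable $C\in\mathcal C_d$ and every set $\mathcal N$ of consecutive integers in $\{1,\dots,d-1\}$, the errors of the C-vine satisfy*
$$\frac1{|\mathcal N|}\sum_{n\in\mathcal N}\varepsilon_n\le\gamma+\frac{B(\gamma)}{|\mathcal N|}.$$

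By (1), $P_n$ is a composition of $n$ maps, and a wrong map from an early tree stays in this composition forever. Theorem 1 says that the later maps almost undo its effect at most orders, however strongly the simplifying assumption is violated. The averaging cannot simply be omitted. For the density $1+\cos 2\pi(u_1+\dots+u_d)$ with $d\ge3$, the PVC is $C^\perp$ and $\varepsilon_{d-1}\ge1/(2\pi)$.

The constant $B(\gamma)$ produced by our proof is enormous. An explicit bound is available in terms of mutual information.

**Theorem 2 (Summable errors).** *Let $C\in\mathcal C_d$ have $g$ groups with largest elements $a_1,\dots,a_g$, and let $H_k=I(U_{a_k};U_{1:a_k-1})$. The errors of the C-vine satisfy*
$$\sum_{n=1}^{d-1}\varepsilon_n^6\le\sum_{k=1}^g(2+3H_k).$$

The groups may be interleaved in any order and may depend on each other. If the variables are conditionally independent given a latent element $\Theta$, then $H_k\le I(U_{a_k};\Theta)$, so the bound does not depend on the group sizes. Example 1 shows that linear growth in $g$ is unavoidable.

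**Example 2 (Frank copula).** The Frank copula with a positive parameter violates the simplifying assumption in the second tree [18], so $\varepsilon_2>0$. Its coordinates are conditionally i.i.d. given a frailty with a logarithmic distribution, which has finite entropy. Hence $\sum_n\varepsilon_n^6<\infty$ and $\varepsilon_n\to0$.

For infinite sequences, the upper bound of Lemma 1 has an exact counterpart.

**Corollary 1 (Convergence to the de Finetti measure).** *Let $U_1,U_2,\dots$ be conditionally i.i.d. given a random cdf $F_\infty$, with all finite-dimensional cdfs in $\mathcal C_d$. Let $A_n$ be the common pair-copula in tree $n+1$ of the C-vine PVC. Then*
$$\varphi(A_n)=6\,\mathbb E\big[P_n(U_{n+1})-F_\infty(U_{n+1})\big]^2\ge2\,\mathbb E\|P_n-F_\infty\|^3,\qquad\sum_{n\ge0}\varphi(A_n)^2\le\tfrac92\,I(U_1;F_\infty).$$
*In particular, $\|P_n-F_\infty\|\to0$ in probability if $I(U_1;F_\infty)<\infty$.*

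If $A_n=C^\perp$, the corollary gives $P_n=F_\infty$, so the remaining variables are conditionally independent given $U_{1:n}$. In this setting, partial independence therefore implies conditional independence, which is false for general copulas [17].

With $a_n$ the density of $A_n$, equation (1) reads
$$p_{n+1}(x)=p_n(x)\,a_n\big(P_n(x),P_n(U_{n+1})\big).$$
This is the recursion of [8], and $F_n$ is the exact Bayesian predictive cdf. Theorem 1 bounds the average discrepancy between the two uniformly over priors and likelihoods.

## 5. The role of spurious dependence, the vine structure and the metric

A single family of copulas shows that all three matter.

**Example 3.** Let $N\ge1$ be an integer and
$$k(x,r)=\tfrac14(1-2x+\cos2\pi r),\qquad\kappa_N(x)=k(x,Nx).$$
Let $\Theta=\pm1$ with equal probabilities. Given $\Theta$, let $U_1,U_2,\dots$ be i.i.d. with density $f_\Theta=1+\Theta\kappa_N$ and cdf $F_\Theta$.

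This is an exchangeable one-factor copula with $1/2\le f_\Theta\le3/2$. For the C-vine PVC, Theorem 2 gives
$$\sum_n\varepsilon_n^6\le2+3\log2\quad\text{for all }N\text{ and }d. \tag{2}$$

One might prefer to assign to each edge the ordinary partial copula, that is, the expected conditional copula [4]. It contains no spurious dependence. However, this choice destroys the correction.

**Proposition 1 (Ordinary partial copulas do not correct).** *Fix $N$ in Example 3. Let $\widetilde P_n$ be the conditional cdfs of the simplified C-vine built from the ordinary partial copulas. Then $\liminf_{n\to\infty}\mathbb E\|\widetilde P_n-F_n\|>0$.*

The reason is that the true conditional dependence dies out geometrically, too fast to undo the early errors. We now return to the PVC.

**Theorem 3 (The D-vine and total variation).** *There are absolute constants $\delta>0$ and $n_0$ such that the following holds in Example 3 for every $d$, all sufficiently large $N$ (depending on $d$), and all $n_0\le n\le d-1$.*

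*(i) For the D-vine, $\varepsilon_n\ge\delta$.*

*(ii) For both vines, $\mathbb E\int_0^1|p_n-f_n|\ge\delta$. Consequently, the KLD of either PVC from $C$ is at least $\delta^2(d-n_0)/2$.*

Part (i) and (2) concern the same copula. The sum $\sum_n\varepsilon_n^6$ is bounded for the C-vine and of order $d$ for the D-vine. In a C-vine, every variable is distorted by the first root in the same way, so later roots carry information about the distortion. In a D-vine, each variable is first distorted by its own neighbor. The proof exhibits a feature of this neighbor that affects the distortion but is asymptotically invisible from the third tree on.

Part (ii) shows that Theorems 1 and 2 cannot be strengthened from distribution functions to densities.

## 6. Conclusion

For exchangeable variables, the higher trees of a C-vine PVC correct the conditional distribution functions that the simplifying assumption has distorted in the lower trees. The correction is uniform over all exchangeable copulas with a positive density. It relies on the spurious dependence of higher-order partial copulas, and no such uniform correction holds for the D-vine. Selection criteria for the first tree that use only bivariate margins cannot distinguish the two vines for these copulas.

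All results concern the population PVC, so estimation error comes on top of them. We have not determined the optimal rates in Theorems 1 and 2. Moreover, the copula in Theorem 3 depends on $d$, as is appropriate for refuting a uniform statement. Whether the same failures can occur along one fixed infinite sequence with $I(U_1;F_\infty)<\infty$ remains open.

## References

[1] Aas, K., Czado, C., Frigessi, A. and Bakken, H. (2009). Pair-copula constructions of multiple dependence. *Insurance Math. Econom.* 44.

[2] Allaire, G. (1992). Homogenization and two-scale convergence. *SIAM J. Math. Anal.* 23.

[3] Bedford, T. and Cooke, R. M. (2002). Vines – a new graphical model for dependent random variables. *Ann. Statist.* 30.

[4] Bergsma, W. (2004). Testing conditional independence for continuous random variables. EURANDOM report.

[5] Berti, P., Dreassi, E., Leisen, F., Rigo, P. and Pratelli, L. A probabilistic view on predictive constructions for Bayesian learning. arXiv:2208.06785.

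[6] Grafakos, L. (2014). *Classical Fourier Analysis*, 3rd ed. Springer.

[7] Fong, E., Holmes, C. and Walker, S. G. (2023). Martingale posterior distributions. *J. R. Stat. Soc. B* 85.

[8] Hahn, P. R., Martin, R. and Walker, S. G. (2018). On recursive Bayesian predictive distributions. *J. Amer. Statist. Assoc.* 113.

[9] Hobæk Haff, I., Aas, K. and Frigessi, A. (2010). On the simplified pair-copula construction – simply useful or too simplistic? *J. Multivariate Anal.* 101.

[10] Hochman, M. and Shmerkin, P. (2012). Local entropy averages and projections of fractal measures. *Ann. of Math.* 175.

[11] Joe, H. (1996). Families of $m$-variate distributions with given margins and $m(m-1)/2$ bivariate dependence parameters. In *Distributions with Fixed Marginals and Related Topics*. IMS.

[12] Kurz, M. S. and Spanhel, F. (2022). Testing the simplifying assumption in high-dimensional vine copulas. *Electron. J. Stat.* 16.

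[13] Mroz, T., Fuchs, S. and Trutschnig, W. (2021). How simplifying and flexible is the simplifying assumption in pair-copula constructions – analytic answers in dimension three and a glimpse beyond. *Electron. J. Stat.* 15.

[14] Nagler, T. Simplified vine copula models: state of science and affairs. arXiv:2410.16806.

[15] Nagler, T. and Czado, C. (2016). Evading the curse of dimensionality in nonparametric density estimation with simplified vine copulas. *J. Multivariate Anal.* 151.

[16] Raghavendra, P. and Tan, N. (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. *Proc. SODA*.

[17] Spanhel, F. and Kurz, M. S. The partial vine copula: A dependence measure and approximation based on the simplifying assumption. arXiv:1510.06971. Published version: *Electron. J. Stat.* 13 (2019).

[18] Stöber, J., Joe, H. and Czado, C. (2013). Simplified pair copula constructions – limitations and extensions. *J. Multivariate Anal.* 119.

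## Appendix

### A.1 Proof of Lemma 1

Every continuous cdf $G$ on $[0,1]$ satisfies
$$\int_0^1(G(u)-u)^2\,dG(u)=\int_0^1(G(u)-u)^2\,du\ge\tfrac13\|G-\mathrm{id}\|^3. \tag{3}$$
The equality holds because $(G-\mathrm{id})^3$ vanishes at both endpoints. For the inequality, suppose $G(u_0)-u_0=\Delta>0$. Monotonicity gives $G(u)-u\ge\Delta-(u-u_0)$ on $[u_0,u_0+\Delta]\subset[0,1]$. A negative deviation is treated symmetrically.

For $j>n$, the rule that computes $P_{j|1:n}$ from $U_{1:n}$ depends only on the distribution of $(U_{1:n},U_j)$. Hence $P_{j|1:n}=P_n$ for each of the $m$ twins. Given $U_{1:n}$, each of their PPITs has the cdf $G=F_n\circ P_n^{-1}$. Since $\|G-\mathrm{id}\|=\|F_n-P_n\|$ and
$$\mathbb E[P_n(U_{n+1})-F_n(U_{n+1})]^2=\mathbb E\int(G(u)-u)^2\,dG(u),$$
the first inequality of the lemma follows from (3) and Jensen's inequality.

Let $\widehat G$ be the empirical cdf of the $m$ PPITs. They are uniform, and each pair has the cdf $A$. As $G(u)=\mathbb E[\widehat G(u)\mid U_{1:n}]$,
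$$\mathbb E(G(u)-u)^2\le\operatorname{Var}\widehat G(u)=\frac{u(1-u)}m+\Big(1-\frac1m\Big)(A(u,u)-u^2).$$
Integrating over $u$ and using (3) gives the second inequality. ∎

### A.2 Proof of Theorem 2 and Corollary 1

Let $(V',V)\sim A$, let $\psi$ be the conditional cdf of $V'$ given $V$, and put $\eta(A)=\mathbb E\|\psi-\mathrm{id}\|$. Since $\mathbb E\psi(u)=u$,
$$A(u,u)-u^2=\mathbb E[(\psi(u)-u)1_{\{V\le u\}}]\le\tfrac12\mathbb E|\psi(u)-u|.$$
This and Pinsker's inequality give
$$\varphi(A)\le3\eta(A),\qquad\eta(A)^2\le I(A)/2. \tag{4}$$
In the situation of Lemma 1 we therefore have $\varepsilon_n^3\le1/(2m)+3\eta(A)/2$, and so
$$\varepsilon_n^6\le\frac1{2m^2}+\frac92\eta(A)^2\le\frac1{2m^2}+\frac94I(A). \tag{5}$$

Differentiating (1) shows that $p_{a-1}(U_a)$ is the product over $j<a$ of the terms $c^{\mathrm{PVC}}_{aj;1:j-1}(V_{a|1:j-1},V_{j|1:j-1})$. The logarithm of each term has an integrable negative part. Gibbs' inequality gives
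$$\sum_{j<a}I(C^{\mathrm{PVC}}_{aj;1:j-1})=\mathbb E\log p_{a-1}(U_a)\le\mathbb E\log f_{a-1}(U_a)=I(U_a;U_{1:a-1}). \tag{6}$$

Apply (5) with $a=a_k$ to each other member $n+1$ of group $k$. Every value $m\ge2$ occurs at most once, and $\varepsilon_{a_k-1}\le1$. The group therefore contributes at most
$$1+\tfrac12\sum_{m\ge2}m^{-2}+\tfrac94H_k\le2+3H_k.$$
This proves Theorem 2.

In Corollary 1, $F_\infty$ is a.s. continuous because $\mathbb P(U_1=U_2)=0$. Put $G=F_\infty\circ P_n^{-1}$. Given $(F_\infty,U_{1:n})$, the variables $P_n(U_j)$, $j>n$, are i.i.d. with cdf $G$. Thus $\mathbb EG(u)=u$ and $\mathbb EG(u)^2=A_n(u,u)$, and the first assertion follows from (3). The second follows from (4), (6) and the data processing inequality $I(U_a;U_{1:a-1})\le I(U_1;F_\infty)$. ∎

### A.3 Proof of Theorem 1

The sum (6) measures how much the PVC stretches an infinitesimal interval around an observation, and it may be infinite. We replace this interval by gaps between observations, whose lengths can be controlled uniformly in $C$.

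Let $A_n$ be the common pair-copula in tree $n+1$ and $\eta_n=\eta(A_n)$. Equation (1) reads $P_{n+1}=\psi_n\circ P_n$, where $\psi_n$ is the conditional cdf of $A_n$ given the value $P_n(U_{n+1})$. Put $T_n=P_n(U_d)$. Then $T_{n+1}$ is uniform and independent of $P_n(U_{n+1})$. Hence
$$T_{n+1}\text{ is uniform and independent of }\big(\psi_n,\ P_{n+1}(U_{n+1})\big). \tag{7}$$

We use the Hardy–Littlewood inequality on the line [6, Section 2.1]. For a finite measure $\mu$, the maximal function $t\mapsto\sup_{J\ni t}\mu(J)/|J|$, with $J$ ranging over intervals, exceeds $\lambda$ on a set of Lebesgue measure at most $2\mu(\mathbb R)/\lambda$.

Let $\nu_n$ be the probability measure with cdf $\psi_n^{-1}$, and let $R_n$ be its maximal function at $T_{n+1}$. By (7),
$$\mathbb P(R_n>\lambda)\le\frac2\lambda,\qquad\mathbb E\log^2(1+R_n)\le\int_0^\infty\frac{4x}{e^x-1}\,dx<9. \tag{8}$$

**Step 1: Gaps.** For $M\ge1$, let $Y$ be the smallest of $U_{d-M},\dots,U_{d-1}$ that exceeds $U_d$, with $Y=1$ if there is none. Put $L_n=P_n(Y)-P_n(U_d)>0$. Then
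$$L_n=\nu_n([T_{n+1},T_{n+1}+L_{n+1}])\le R_nL_{n+1}. \tag{9}$$

**Lemma 2 (Uniform control of the gaps).** *For $n\le d-M-1$ we have $\mathbb EL_n\le1/(M+1)$. For every $\alpha>0$ there are $K$ and $b>0$, depending only on $(\alpha,M)$, such that $\mathbb P(L_n<b)\le\alpha$ for $K\le n\le d-M-1$.*

*Proof.* Consider the gaps to the right of the $M+1$ points $P_n(U_{d-M}),\dots,P_n(U_d)$. They have the same distribution and their sum is at most one. This proves the first claim.

Now order $U_{d-M},\dots,U_d$ together with the $K$ roots $U_{n-K+1},\dots,U_n$. All orderings are equally likely, so $U_d$ is immediately followed by one of these roots with probability $K/(K+M+1)$. If this root is $U_j$, then $U_d<U_j<Y$ and
$$L_j\ge P_j(U_j)-T_j>0.$$
By (7), $\mathbb P(0<P_j(U_j)-T_j<t)\le t$ for each fixed $j$. By (8) and (9), outside an event of probability $2K/\lambda$ none of the later steps shrinks the gap by more than the factor $\lambda\ge1$. Hence
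$$\mathbb P(L_n<t\lambda^{-K})\le\frac{M+1}{K+M+1}+Kt+\frac{2K}\lambda.$$
Choose $K$ first, and then $t$ and $\lambda$. ∎

**Step 2: Scales.** Fix $\alpha\in(0,1/5)$ and let $q=\lceil36\alpha^{-6}\rceil$. Choose an integer $s_1$ with $2^{-s_1}\le\alpha$. For $i=1,\dots,q$, choose in turn:

- an integer $M_i\ge\alpha^{-2}2^{s_i}$;
- the constants $K_i,b_i$ of Lemma 2 for $(\alpha,M_i)$;
- an integer $s_{i+1}>s_i$ with $2^{-s_{i+1}}\le\alpha b_i$.

All these numbers depend only on $\alpha$. Write $L_{n,i}$ for the gap defined with $M_i$. In Steps 2 and 3, fix $n$ with
$$\max_iK_i\le n\le d-\max_iM_i-2, \tag{10}$$
and abbreviate $T=T_{n+1}$.

Let $\rho_i$ be the density that equals $\nu_n(Q)/|Q|$ on each dyadic interval $Q$ of length $2^{-s_i}$. By Jensen's inequality the numbers
$$e_i=\mathbb E\int_0^1\big(\sqrt{\rho_i}-\sqrt{\rho_{i+1}}\big)$$
are non-negative, and they sum to at most one.

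Suppose that $\rho_i=r$ on $Q$, and let $e_Q$ be the average of $\sqrt r-\sqrt{\rho_{i+1}}$ over $Q$. The average of $(\sqrt{\rho_{i+1}}-\sqrt r)^2$ is $2\sqrt r\,e_Q$, and that of $(\sqrt{\rho_{i+1}}+\sqrt r)^2$ is at most $4r$. By the Cauchy–Schwarz inequality, the average of $|\rho_{i+1}-r|$ is at most $3r^{3/4}\sqrt{e_Q}$. Thus $D_i=|\rho_{i+1}-\rho_i|1_{\{\rho_i\le1/\alpha\}}$ satisfies
$$\mathbb E\int_0^1 D_i\le3\alpha^{-3/4}\sqrt{e_i}.$$

Let $E_i$ be the event that the following four conditions hold:

(a) $b_i\le L_{n+1,i}\le\alpha2^{-s_i}$;

(b) $[T,T+\alpha2^{-s_i}]$ lies in one dyadic interval of length $2^{-s_i}$;

(c) $\rho_i(T)\le1/\alpha$;

(d) the maximal function of $D_i$ at $T$ is at most $\alpha$.

Lemma 2, (7), Markov's inequality and the maximal inequality give $\mathbb P(E_i^c)\le4\alpha+6\alpha^{-7/4}\sqrt{e_i}$. Consequently,
$$\frac1q\sum_{i=1}^q\mathbb P(E_i^c)\le4\alpha+6\alpha^{-7/4}q^{-1/2}\le5\alpha. \tag{11}$$

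**Step 3: Dependence stretches the gaps.** Define
$$Z_{n,i}=\log\frac{L_{n+1,i}+\alpha b_i}{L_{n,i}+\alpha b_i}.$$
On $E_i$, let $J$ be the union of the dyadic intervals of length $2^{-s_{i+1}}$ that meet $[T,T+L_{n+1,i}]$. By (a) and (b), $|J|\le(1+2\alpha)L_{n+1,i}$ and $\rho_i$ is constant on $J$. By (9), (c) and (d),
$$L_{n,i}\le\int_J\rho_{i+1}\le(1+2\alpha)(\rho_i(T)+\alpha)L_{n+1,i}.$$
Since $\alpha b_i\le\alpha L_{n+1,i}$, it follows that $e^{-Z_{n,i}}\le(1+2\alpha)(\rho_i(T)+2\alpha)$ on $E_i$. By (9), $e^{-Z_{n,i}}\le1+R_n$ always. In terms of the density $\tilde\rho_i=(\rho_i+2\alpha)/(1+2\alpha)$, the two bounds yield
$$Z_{n,i}\ge-\log\tilde\rho_i(T)-4\alpha-1_{E_i^c}\big[\log(1+R_n)+\log(1/\alpha)\big]. \tag{12}$$

Let $\omega=\|\psi_n-\mathrm{id}\|=\|\psi_n^{-1}-\mathrm{id}\|$. The cdf of $\rho_i$ agrees with $\psi_n^{-1}$ on a grid of mesh at most $\alpha$. The total variation distance of $\tilde\rho_i$ from the uniform distribution is therefore at least $(\omega-\alpha)_+/(1+2\alpha)\ge(\omega-3\alpha)_+$. Pinsker's inequality gives
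$$-\int_0^1\log\tilde\rho_i\ge2\omega^2-12\alpha.$$
Take expectations in (12) and average over $i$. Using (7), (8), (11) and the Cauchy–Schwarz inequality, we obtain
$$\frac1q\sum_{i=1}^q\mathbb EZ_{n,i}\ge2\eta_n^2-\zeta(\alpha),\qquad\zeta(\alpha)=16\alpha+3\sqrt{5\alpha}+5\alpha\log(1/\alpha). \tag{13}$$

**Step 4: Summation.** The sum of $Z_{n,i}$ over consecutive $n$ telescopes and is at most $\log(1+1/(\alpha b_i))$. The number of $n$ that violate (10) is bounded in terms of $\alpha$. Hence (13) and the first inequality in (5), with $m=d-n$, give
$$\sum_{n\in\mathcal N}\varepsilon_n^6\le\tfrac94\zeta(\alpha)|\mathcal N|+B_0(\alpha),$$
where $B_0(\alpha)$ depends only on $\alpha$. Finally, $\varepsilon_n\le\gamma/2+(2/\gamma)^5\varepsilon_n^6$, and $\zeta(\alpha)\to0$ as $\alpha\to0$. A sufficiently small $\alpha=\alpha(\gamma)$ proves the theorem. ∎

### A.4 Proof of Proposition 1

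In Example 3, $f_n=1+\mu_n\kappa_N$ with $\mu_n=\mathbb E[\Theta\mid U_{1:n}]$. Let $\sigma^2=\int\kappa_N^2$. The estimator $(n\sigma^2)^{-1}\sum_{i\le n}\kappa_N(U_i)$ of $\Theta$ has mean squared error at most $(n\sigma^2)^{-1}$, and hence so does $\mu_n$. As $\int|\kappa_N|\le\sigma$, we get for every $N$
$$\mathbb E\|F_n-F_\Theta\|\le\mathbb E\int|f_n-f_\Theta|\le n^{-1/2}. \tag{14}$$

The conditional copula density of two further variables given $U_{1:n}$, evaluated at $(F_n(x),F_n(y))$, is
$$1+(1-\mu_n^2)\frac{\kappa_N(x)\kappa_N(y)}{f_n(x)f_n(y)}.$$
The fraction has absolute value at most one. Moreover,
$$\mathbb E(1-\mu_n^2)\le\mathbb E\sqrt{1-\mu_n^2}=\tau^n,\qquad\tau=\int_0^1\sqrt{1-\kappa_N^2}<1.$$
The ordinary partial copula density is thus within $\tau^n$ of one, which implies $\|\widetilde P_{n+1}-\widetilde P_n\|\le\tau^n$.

Let $\Delta>0$ be the Kolmogorov distance between the two possible values of $F_\Theta$, and fix $j$ with $\sum_{n\ge j}\tau^n\le\Delta/4$. For any $U_{1:j}$, the cdf $\widetilde P_j$ is at distance at least $\Delta/2$ from one of these two values. Each value has posterior probability at least $(1+3^j)^{-1}$. Hence
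$$\mathbb E\|\widetilde P_n-F_\Theta\|\ge\frac{\Delta}{4(1+3^j)}\quad\text{for all }n\ge j,$$
and (14) completes the proof. ∎

### A.5 Proof of Theorem 3

We fix $d$ and one of the two vines, and determine the limit of the PVC as $N\to\infty$.

**Step 1: The limit recursion.** Given $\Theta$, let $(X_i,W_i)$ be i.i.d. with density $1+\Theta k(x,r)$ on $[0,1]^2$. Given $\Theta$, the pairs $(U_i,NU_i\bmod1)$ converge in distribution to $(X_i,W_i)$. By Skorokhod's representation we may assume that they converge a.s.

For $|t|\le1$ put
$$\Lambda_t(x)=x+\tfrac14tx(1-x),$$
so that $\Lambda_t'\ge3/4$. Let $t_b=k(X_b,W_b)$. The conditional cdf of $X_a$ given $\Theta$ is $\Lambda_\Theta$, and given $(X_b,W_b)$ it is $\Lambda_{t_b}$. In Example 3 the first tree yields
$$P_{a|b}(x)=\Lambda_{t_b^N}(x)+\frac{t_b^N\sin2\pi Nx}{8\pi N},\qquad t_b^N=\kappa_N(U_b)\to t_b. \tag{15}$$

Set $\bar P_{a|b}=\Lambda_{t_b}$. In the higher trees, define $\bar V_{a|S}=\bar P_{a|S}(X_a)$, $\bar c_{ab;S}$ and $\bar P_{a|S\cup\{b\}}$ by the recursion of Definition 2. Write $\bar Q_{a|S}=\bar P_{a|S}^{-1}$.

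**Lemma 3 (Regularity and non-degeneracy of the limit).** *Let $S\ne\emptyset$. Then $\bar P_{a|S}(x)$ is a real-analytic function of $(x,X_S,W_S)$ near the closed unit cube, with positive derivative in $x$. The densities $\bar c_{ab;S}$ are positive and analytic near $[0,1]^2$. For all but finitely many $u$, the distribution of $\bar Q_{a|S}'(u)$ has no atoms.*

*Proof.* Conditional independence given $(\Theta,X_S,W_S)$ gives
$$\bar c_{ab;S}(u,v)=\mathbb E[\bar g_{a|S}(u)\,\bar g_{b|S}(v)],\qquad\bar g_{a|S}=(\Lambda_\Theta\circ\bar Q_{a|S})'. \tag{16}$$
The first two claims follow by induction from (1), (16) and the analytic inverse function theorem.

Suppose that $\bar Q_{a|S}'(u)$ is constant in $(X_S,W_S)$ for infinitely many $u$. By the identity theorem this holds for all $u$, so $\bar P_{a|S}$ is deterministic. It maps the uniform variable $X_a$ to a uniform variable and is therefore the identity. However, as in (6), $\mathbb E\log\bar P_{a|S}'(X_a)$ is a sum of mutual informations. The first of these equals $I(X_1;(X_2,W_2))>0$, which is a contradiction.

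For all remaining $u$, the function $\bar Q'_{a|S}(u)$ is analytic and non-constant in $(X_S,W_S)$. Its level sets are Lebesgue null, and $(X_S,W_S)$ has a density. ∎

**Step 2: Convergence.** For increasing bijections of $[0,1]$, write $\Phi_N\Rightarrow\Phi$ if $\Phi$ is a $C^1$ diffeomorphism, the $\Phi_N$ are bi-Lipschitz with a common deterministic constant, and $\Phi_N'\to\Phi'$ in $L^1$. A change of variables shows that this convergence is preserved by composition and inversion.

Let $j$ be the variable on which $a$ is conditioned first in the construction of $P_{a|S}$. Factor
$$P_{a|S}=\Psi_{a|S}\circ P_{a|j},\qquad\bar P_{a|S}=\bar\Psi_{a|S}\circ\Lambda_{t_j}.$$

**Lemma 4 (Limit of the PVC).** *Every sequence $N\to\infty$ has a subsequence along which a.s. $\Psi_{a|S}\Rightarrow\bar\Psi_{a|S}$ for all $(a,S)$.*

*Proof.* We use the following fact. Suppose that $h_N$ are uniformly Lipschitz and $h_N'\to w$ in $L^1$, where $w\ne0$ a.e. Then
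$$\int_0^1\xi\,e^{2\pi iNh_N}\to0\quad\text{for all }\xi\in L^1. \tag{17}$$
Indeed, integration by parts gives $\int\chi h_N'e^{2\pi iNh_N}=O(1/N)$ for smooth $\chi$. So (17) holds for $\xi=\chi w$, and these functions are dense in $L^1$.

The lemma is trivial for $|S|=1$. Assume that it holds for both arguments of an edge $(a,b;S)$. As in (16),
$$c^{\mathrm{PVC}}_{ab;S}(u,v)=\mathbb E[g_{a|S}(u)\,g_{b|S}(v)],\qquad g_{a|S}=(F_\Theta\circ P_{a|S}^{-1})'.$$
These functions are bounded above and away from zero, uniformly in $N$. Drop the subscript $a|S$ and write $t^N=t_j^N$, $t=t_j$. With $x=P^{-1}(u)$,
$$g(u)=(\Psi^{-1})'(u)\,\frac{1+\Theta k(x,Nx)}{1+t^Nk(x,Nx)}. \tag{18}$$

Put $Y_N=\Lambda_{t^N}^{-1}\circ\Psi^{-1}$, so that $Y_N\Rightarrow\bar Q$. By (15) and the mean value theorem, uniformly in $u$,
$$NY_N(u)=Nx+\frac{\lambda(u)}{2\pi}\sin2\pi Nx+o(1),\qquad\lambda(u)=\frac t{4\Lambda_t'(\bar Q(u))}.$$
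Since $|\lambda|\le1/6$, the map $r\mapsto r+\lambda\sin(2\pi r)/(2\pi)$ has a Lipschitz inverse that is continuous in $\lambda$ and commutes with integer shifts. Solving for $Nx$ and inserting the result in (18) yields
$$g(u)=\Gamma(u,NY_N(u))+o(1)\quad\text{in }L^2.$$
Here $\Gamma(u,z)$ is a random continuous function that is $1$-periodic in $z$ and does not depend on $N$.

By Fejér's theorem, $\Gamma$ is a uniform limit of trigonometric polynomials in $z$ with continuous coefficients. So (17) shows that $g$ converges weakly to $\int_0^1\Gamma(\cdot,z)\,dz$. This limit equals $\bar g$, because $F_\Theta\circ P^{-1}\to\Lambda_\Theta\circ\bar Q$ uniformly. Hence $O_N=g-\bar g$ is approximated in $L^2$ by finite sums of terms $\xi_l\,e^{2\pi ilNY_N}$ with $l\ne0$.

Let a tilde denote an independent copy of the whole construction. By Lemma 3 and Fubini's theorem, a.s. we have $l\bar Q'+l'\widetilde{\bar Q}{}'\ne0$ a.e. for all non-zero integers $l,l'$. Applying (17) to $h_N=lY_N+l'\widetilde Y_N$ gives $\langle O_N,\widetilde O_N\rangle\to0$ a.s. For any uniformly bounded random functions $G_N$, bounded convergence now gives
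$$\iint\big(\mathbb E[O_N(u)G_N(v)]\big)^2\,du\,dv=\mathbb E\big[\langle O_N,\widetilde O_N\rangle\langle G_N,\widetilde G_N\rangle\big]\to0.$$
Using this for both arguments of the edge, we obtain $c^{\mathrm{PVC}}_{ab;S}\to\bar c_{ab;S}$ in $L^2$.

Since $V_{b|S}$ is uniform,
$$\mathbb E\int_0^1\big|c^{\mathrm{PVC}}_{ab;S}(s,V_{b|S})-\bar c_{ab;S}(s,V_{b|S})\big|\,ds\to0.$$
Moreover, $V_{b|S}\to\bar V_{b|S}$ and $\bar c_{ab;S}$ is continuous. Along a further subsequence, the new outer map in (1) therefore converges a.s. in the sense of $\Rightarrow$. The same holds with $a$ and $b$ interchanged. There are finitely many edges, so the induction is complete. ∎

**Step 3: Part (i).** By Lemma 4 and (14),
$$\liminf_{N\to\infty}\varepsilon_n\ge\mathbb E\|\bar P_n-\Lambda_\Theta\|-n^{-1/2}.$$
In the D-vine, for $n\ge2$,
$$\bar P_n=\Xi\circ\bar P_{n+1|n-1,n},$$
where $\Xi$ is determined by the values $\bar V_{i|i+1:n}$ with $i\le n-2$. Each of these is a function of $\bar V_{i|i+1:n-1}$ and $\bar V_{n|i+1:n-1}$, neither of which involves $W_n$. Thus $\Xi$ does not depend on $W_n$.

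Resample $W_n$ from its conditional distribution given $\Theta$ and all other variables of the limit model. Let $\bar Q$ and $\bar Q^*$ be the inverses of the original and the resampled $\bar P_{n+1|n-1,n}$. We have $\|\bar P_n-\Lambda_\Theta\|=\|\Xi-\Lambda_\Theta\circ\bar Q\|$. The triangle inequality and $\Lambda_\Theta'\ge3/4$ give
$$\mathbb E\|\bar P_n-\Lambda_\Theta\|\ge\tfrac38\,\mathbb E\|\bar Q-\bar Q^*\|=:\delta_1.$$
By exchangeability, $\delta_1$ depends on neither $n$ nor $d$.

To see that $\delta_1>0$, take $X_{n-1}=0$. Then $\bar V_{n-1|n}=0$, so $\bar P_{n+1|n-1,n}=h\circ\Lambda_{t_n}$ with a fixed strictly increasing $h$. This function differs for $W_n=0$ and $W_n=1/2$. By continuity and the positivity of all densities, $\bar Q\ne\bar Q^*$ with positive probability.

**Step 4: Part (ii).** Factor $P_n=\Psi\circ P_{n+1|j}$ as in Step 2, and put $t=t_j$. Along the subsequences of Lemma 4,
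$$p_n(x)=w(x)(1+t\kappa_N(x))+o(1)\quad\text{in }L^1,$$
where $w=\bar\Psi'\circ\Lambda_t$ is continuous. Hence, a.s.,
$$\int|p_n-f_\Theta|\to\iint\big|(w(x)-1)+(w(x)t-\Theta)\,k(x,r)\big|\,dr\,dx.$$
Since $|t|\le1/2$, we have $|w-1|+|wt-\Theta|\ge|t-\Theta|\ge1/2$. The functions $1$ and $k(x,\cdot)$ are linearly independent for each $x\in[0,1]$. By compactness, the inner integral is therefore at least an absolute constant $\delta_2>0$. Fatou's lemma and (14) give
$$\liminf_{N\to\infty}\mathbb E\int|p_n-f_n|\ge\delta_2-n^{-1/2}.$$

Take $\delta=\min(\delta_1,\delta_2)/2$ and an integer $n_0>\max(2,\delta^{-2})$. For fixed $d$ there are finitely many $n$, so both lower bounds hold simultaneously for large $N$. Finally, the KLD equals $\sum_n\mathbb E\int f_n\log(f_n/p_n)$. By Pinsker's inequality, each term with $n\ge n_0$ is at least $\delta^2/2$. ∎
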